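# Sharp Regret Bounds for Standard Expected Improvement in Large Domains

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines how well standard expected improvement (EI) performs when it may evaluate only $T$ of the $N$ values of a Gaussian process. For every prior mean and covariance, the expected best value found by EI is at least the expected maximum of the same prior with its fluctuations shrunk by an explicit factor $\rho_{N,T}\approx\sqrt{\log T/\log N}$. We deduce that the minimax normalized Bayesian simple regret has order $\log(N/T)/\log N$ for all $1\le T\le N$, and that EI matches the worst-case guarantee of any policy with at most $e+o(1)$ times as many evaluations. This strengthens the main theorem of Wüthrich, Schölkopf and Krause (2021), which concerns two-sided variants of EI and of the upper confidence bound (UCB) rule. It also answers their question about the standard algorithms. Their maximization bound holds for EI. For UCB it fails as stated, but holds up to an additive $o(1)$.

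## 1 Introduction

When experiments are expensive and candidates are plentiful, an optimizer usually stops long before it can locate the best candidate. One would then like to know what fraction of the optimal value a given budget buys.

Wüthrich et al. [2021] studied this question for a Gaussian prior on $N$ points and $T$ noise-free evaluations. They introduced two policies, EI2 and UCB2, which search for the maximum and the minimum simultaneously. Their main theorem says that, for $N\ge T\ge500$, the expected range of the observations is at least

$$
\beta_{N,T}:=\Big(1-T^{-\frac1{2\sqrt\pi}}\Big)\sqrt{\frac{\log T-\log(3\log^{3/2}T)}{\log N}} \tag{1}
$$

times the expected range of the function. For maximization under a centered prior, this gives normalized regret at most $1-\beta_{N,T}$. For standard EI and UCB they obtain only $2(1-\beta_{N,T})$, which is vacuous when $T\le N^{1/4}$. They ask whether the factor 2 can be removed, and they list nonzero prior means and noise among the limitations of their results.

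We prove a stronger bound for standard EI, with any prior mean and any $T\le N$. It is optimal up to a constant factor in the budget, whereas (1) loses at least a factor of order $\log T$. The method also improves (1) for EI2 and UCB2, and it extends to noisy and delayed observations. Standard UCB behaves differently: it attains the ratio $\sqrt{\log T/\log N}$ up to an additive $o(1)$, but can miss it by an unbounded factor.

### 1.1 Related Work

#### 1.1.1 Kernel-Dependent Bounds

EI was popularized by Jones et al. [1998], and Bull [2011] proved convergence rates for it. Regret bounds in terms of the information gain are known for UCB [Srinivas et al., 2010], for batch UCB [Desautels et al., 2012] and for EI with noise [Wang et al., 2025]. These results, like those of Grünewälder et al. [2010], become informative once the budget suffices to reduce the uncertainty throughout the domain.

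#### 1.1.2 Large Domains

To our knowledge, (1) is the best earlier bound that holds for all covariances when $T<N$. Like Wüthrich et al. [2021], who build on Golovin and Krause [2011], we compare the gain of a greedy step with the distance to a target below the optimum. The new ingredient is the target: we shrink each function value toward its own posterior mean.

#### 1.1.3 Gaussian Maxima

Our constants involve the bound of Lai and Robbins [1976] on the maximum of dependent variables. Splitting a maximum according to the probability that each variable attains it is the ex-ante relaxation used for prophet inequalities, see e.g. Alaei [2014]. Mehta et al. [2020] select a subset of variables to compete with the best subset of the same size. Nadimpalli [2026] approximates a Gaussian supremum by a small subprocess with added shifts. Because of the shifts, the selected values themselves need not be large.

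## 2 Problem Definition

### 2.1 The Finite Case

An instance is a tuple $(N,T,\mu,\Sigma)$ with $N\ge2$ and $1\le T\le N$. The unknown function is $F=(F_n)_{n\in[N]}\sim\mathcal N(\mu,\Sigma)$, where $\Sigma$ may be singular. In round $t$ the agent picks $A_t\in[N]$ and observes $Y_t=F_{A_t}$.

Given the history $\mathcal H_t$ of the first $t$ rounds, $F$ is Gaussian. We write $M_t^n$ and $S_t^n$ for the posterior mean and standard deviation of $F_n$. The largest and smallest of $Y_1,\dots,Y_t$ are $\hat Y_t$ and $\check Y_t$, with the index omitted when $t=T$. Likewise, $\hat F=\max_nF_n$ and $\check F=\min_nF_n$.

### 2.2 Benchmarks

For $\rho\in[0,1]$, define the *shrunken maximum*

$$
g(\rho):=\mathbb E\Big[\max_{n}\{\mu_n+\rho(F_n-\mu_n)\}\Big].
$$

It is convex in $\rho$, with $g(0)=\max_n\mu_n$ and $g(1)=\mathbb E[\hat F]$. Let $W:=\mathbb E[\max_n(F_n-\mu_n)]$. When $W>0$, set

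$$
\operatorname{normreg}:=\frac{\mathbb E[\hat F]-\mathbb E[\hat Y]}{W}.
$$

For $\mu=0$ this is the normalized regret of Wüthrich et al. [2021].

Let $Z$ be standard normal, with density $\varphi$, distribution function $\Phi$ and tail $\Phi^c$. For real $k>1$, define $q(k)$ by $\Phi^c(q(k))=1/k$, and let

$$
u(k):=\mathbb E[Z\mid Z>q(k)].
$$

Put $u(k)=0$ for $0\le k\le1$. Our bounds are stated in terms of

$$
\bar u(T):=\frac1T\sum_{k=1}^Tu(k),\qquad \rho_{N,T}:=\frac{\bar u(T)}{u(N)}.
$$

Finally, $m_k$ is the expected maximum of $k$ independent standard normals, and $a:=\sqrt{2\log N}$.

## 3 Results

### 3.1 Optimization Algorithms

Write $e_t^+(n):=\mathbb E[(F_n-\hat Y_t)_+\mid\mathcal H_t]$ and $e_t^-(n):=\mathbb E[(\check Y_t-F_n)_+\mid\mathcal H_t]$. Ties are broken by any fixed rule.

**Definition 1 (EI, UCB).** EI starts at a maximizer of $\mu_n$ and then picks $A_{t+1}$ to maximize $e_t^+(n)$. UCB picks $A_{t+1}$ to maximize $M_t^n+aS_t^n$, for all $t\ge0$.

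**Definition 2 (EI2, UCB2; Wüthrich et al., 2021).** Both policies start at an arbitrary point. EI2 then maximizes $\max\{e_t^+(n),e_t^-(n)\}$, and UCB2 maximizes $\max\{M_t^n-\hat Y_t,\ \check Y_t-M_t^n\}+aS_t^n$.

### 3.2 Upper and Lower Bounds for the Maximization Problem

#### 3.2.1 Upper Regret Bound for Standard EI

**Theorem 1.** *For any instance $(N,T,\mu,\Sigma)$, EI satisfies*

$$
\mathbb E[\hat Y]\ \ge\ \mathbb E\Big[\max_n\{\mu_n+\rho_{N,T}(F_n-\mu_n)\}\Big].
$$

*In particular, $\operatorname{normreg}\le1-\rho_{N,T}$. If $T\ge500$, then*

$$
\rho_{N,T}\ \ge\ \sqrt{\frac{\log T-\log(8\sqrt{\log T})}{\log N-\log\sqrt{\log N}}}\ >\ \beta_{N,T}.
$$

*Proof outline.* The shrunken maximum of the posterior is a submartingale, because an observation moves randomness out of the part that is shrunk. At $\rho=u(K)/u(N)$, it exceeds the best observation by at most $K$ times the largest expected improvement. Taking $K=t+1$ in round $t$ gives a telescoping sum. Appendix A contains the full proof.

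Consider a centered prior with $N=10^{20}$ and $T=10^6$. The earlier results guarantee about 43% of $\mathbb E[\hat F]$ for EI2 and nothing for EI. Theorem 1 guarantees about 50% for EI. By the next theorem, no policy can guarantee more than about 52%.

#### 3.2.2 Comparison with the Optimal Policy

**Theorem 2.**

*(a) For $\mu=0$ and $\Sigma=I$, every policy has*
$$\operatorname{normreg}\ge1-\frac{m_T}{m_N}\ge\frac{\log(N/T)}{8\log N}.$$

*(b) On every instance, EI has*
$$\operatorname{normreg}\le\frac{10\log(N/T)}{\log N}.$$

*(c) For every $c>e$ there is $k_0$ such that $\rho_{N,T}\ge m_k/m_N$ whenever $k\ge k_0$ and $N\ge T\ge ck$.*

The proof is in Appendix B. The instance in (a) is the one Wüthrich et al. [2021] use for their asymptotic lower bound.

Parts (a) and (b) give the order of the minimax regret for every budget, including $T$ close to $N$. By (c), any worst-case regret that is achievable with $k\ge k_0$ evaluations is achieved by EI with $\min\{\lceil ck\rceil,N\}$ evaluations. In contrast, $\beta_{N,T}\ge m_k/m_N$ forces $T=\Omega(k\log k)$, since $m_N\le a$ and $m_k^2=2\log k-\log\log k+O(1)$.

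### 3.3 Upper Bound for the Extremization Problem

The next result improves the main theorem of Wüthrich et al. [2021] in its own setting. Let $\tilde u(T):=\frac1T\sum_{k=1}^Tu(k/2)$ and $a':=a+1/(\sqrt{2\pi}\,a^2)$.

**Theorem 3.** *For any instance, $\mathbb E[\hat Y-\check Y]\ge r\,\mathbb E[\hat F-\check F]$, where $r=\tilde u(T)/u(N)$ for EI2 and $r=\tilde u(T)/a'$ for UCB2. If $T\ge500$, then in both cases*

$$
r\ \ge\ \sqrt{\frac{\log T-\log(16\sqrt{\log T})}{\log N}}\ >\ \beta_{N,T}.
$$

*For EI2, the denominator $\log N$ may be replaced by $\log N-\log\sqrt{\log N}$.*

*Proof outline.* For EI2 we apply the argument for Theorem 1 to $F$ and $-F$. For UCB2 we measure values from the midpoint of the observed range, as in the earlier proof, and then telescope. See Appendix C.

### 3.4 Extension to Noisy and Delayed Observations

Now let $Y_t=F_{A_t}+E_t$. The $E_t$ are centered Gaussians with arbitrary known variances, independent of each other and of $F$. Fix sets $O_0\subseteq O_1\subseteq\cdots$ with $O_t\subseteq[t]$, and let $\mathcal H_t$ be generated by $(Y_s)_{s\in O_t}$. This covers every fixed schedule of batches or delays.

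Let $B_t:=\max_{s\le t}F_{A_s}$. The noisy EI rule of Letham et al. [2019] picks $A_{t+1}$ to maximize $\mathbb E[(F_n-B_t)_+\mid\mathcal H_t]$. We again start at a maximizer of $\mu_n$.

**Theorem 4.** *For any instance, noise variances and feedback schedule, noisy EI satisfies $\mathbb E[B_T]\ge g(\rho_{N,T})$.*

*Proof outline.* The value $B_t$ is no longer known, but it is a convex function of $F$. The inequalities of Borell and Ehrhard show that convexity suffices, with no loss in the constant. See Appendix D.

If every $O_t$ is empty, the rule produces a fixed design. Hence any $N$ vectors contain at most $T$ whose Gaussian width is at least $\rho_{N,T}$ times that of the whole set. By Theorem 2(c), adaptivity saves at most a factor $e+o(1)$ in the worst-case budget.

### 3.5 Extension to Continuous Domains

Let $F$ be a centered, separable Gaussian process on $[0,1]^D$, observed without noise. Suppose its kernel satisfies $\mathsf k(x,x)\le\sigma^2$ and $|\mathsf k(x,x)-\mathsf k(x,y)|\le L_{\mathsf k}\|x-y\|_\infty$. We use the bound of Grünewälder et al. [2010], in the form quoted by Wüthrich et al. [2021]: the expected supremum exceeds the expected maximum over a regular grid of $J^D$ points by at most

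$$
\varepsilon_J:=\sqrt{2L_{\mathsf k}/J}\,\Big(2\sqrt{\log(2J^D)}+15\sqrt D\Big).
$$

**Corollary 1.** *Run EI on the whole cube, assuming that its maximizers exist and are chosen measurably. Then*

$$
\mathbb E\Big[\sup_xF_x-\hat Y\Big]\le\inf_{J:\,J^D\ge\max\{T,2\}}\Big\{\varepsilon_J+\sigma\big(u(J^D)-\bar u(T)\big)\Big\}.
$$

*Proof.* Fix a grid with $N=J^D$ points. Lemmas 1 and 2 apply to the restriction of $F$ to the grid, wherever the observations are taken. The largest expected improvement on the cube is at least the largest on the grid. So the proof of Theorem 1 bounds the regret relative to the grid by $(1-\rho_{N,T})W$. Finally, $W\le\sigma u(N)$ follows from $\max_nF_n\le\sigma x+\sum_n(F_n-\sigma x)_+$ and (10). ∎

## 4 Relation to Standard UCB

For UCB, the factor 2 can be removed from the asymptotic form of the earlier bound.

**Theorem 5.** *For every $\epsilon>0$ there is $T_0$ such that, on all centered instances with $N\ge T\ge T_0$, UCB has*

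$$
\operatorname{normreg}\le1-\sqrt{\frac{\log T}{\log N}}+\epsilon.
$$

*Proof outline.* The danger is that UCB keeps selecting points with large variance and negative mean. We compare it with a longer, independent run. The points of that run have mean zero on average and retain most of their variance, which keeps the UCB index high. See Appendix E.

The additive error matters when $\log T/\log N$ is small, and it cannot be replaced by a multiplicative one.

**Theorem 6.** *For every $T\ge500$ and all sufficiently large $N$, there is a centered instance with $\mathbb E[\hat F]>0$ on which UCB has*

$$
\mathbb E[\hat Y]\le6\sqrt{\frac{\log\log T}{\log N}}\ \mathbb E[\hat F].
$$

*In particular, the bound $\operatorname{normreg}\le1-\beta_{N,T}$ is false for UCB.*

*Proof outline.* For large $N$, UCB maximizes the variance and uses the mean only to break ties. We arrange for one such tie to steer it into a family of points with very negative means. See Appendix F.

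## 5 Limitations

We do not determine the exact minimax regret. It lies between $1-m_T/m_N$ and $1-\rho_{N,T}$, and we do not know whether the lower end is the answer.

Theorem 4 bounds the best function value among the evaluated points. Under heavy noise the agent may be unable to tell which point that is.

The instance in Theorem 6 has $N$ enormously larger than $T$, so it says little about UCB in practice. All our guarantees assume a correct prior and exact maximization of the acquisition function.

## 6 Conclusion

Standard EI is minimax optimal up to constants in large domains, both in regret and in the number of evaluations. Its guarantee requires neither a centered prior nor a simultaneous search for the minimum. Standard UCB shares the leading-order guarantee when $N$ is polynomial in $T$, but not for arbitrary $N$.

## A Proof of Theorem 1

The one-dimensional facts used in all the proofs are Lemmas 5–7 in Appendix G.

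### A.1 The Shrunken Posterior Maximum

Define

$$
g_t(\rho):=\mathbb E\Big[\max_n\{M_t^n+\rho(F_n-M_t^n)\}\,\Big|\,\mathcal H_t\Big],
$$

so that $g_0=g$.

**Lemma 1.** *For any policy and $\rho\in[0,1]$, we have $\mathbb E[g_{t+1}(\rho)\mid\mathcal H_t]\ge g_t(\rho)$. Hence $\mathbb E[g_t(\rho)]\ge g(\rho)$.*

*Proof.* Given $\mathcal H_t$, the vector $F$ and the new observations are jointly Gaussian. Therefore $\xi:=M_{t+1}-M_t$ and $X:=F-M_{t+1}$ are conditionally independent centered Gaussian vectors. The function

$$
\lambda\mapsto\mathbb E\Big[\max_n\{M_t^n+\lambda\xi_n+\rho X_n\}\,\Big|\,\mathcal H_t\Big]
$$

is convex and even, so it is nondecreasing on $[0,\infty)$. It equals $g_t(\rho)$ at $\lambda=\rho$, and $\mathbb E[g_{t+1}(\rho)\mid\mathcal H_t]$ at $\lambda=1$. ∎

### A.2 Upper Bound in Terms of the Expected Improvement

**Lemma 2.** *For any policy, $t\ge1$ and real $K\in[1,N]$,*

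$$
g_t\big(u(K)/u(N)\big)\le\hat Y_t+K\max_ne_t^+(n).
$$

*Proof.* Let $\rho=u(K)/u(N)$. For $x\ge1$ define $\kappa(x)\ge1$ by $u(\kappa(x))=\rho\,u(x)$. Then $\kappa(N)=K$, and $\kappa$ is nondecreasing and concave by Lemma 6. For every probability vector $p$ on $[N]$, Jensen's inequality gives

$$
\sum_{n:\,p_n>0}p_n\,\kappa(1/p_n)\le\kappa\big(|\{n:p_n>0\}|\big)\le K. \tag{2}
$$

Condition on $\mathcal H_t$. Let $I$ maximize $M_t^n+\rho(F_n-M_t^n)$, and let $p_n=\mathbb P(I=n)$. Summing over $p_n>0$,

$$
\begin{aligned}
g_t(\rho)-\hat Y_t
&\le\sum_np_n\big(M_t^n-\hat Y_t+S_t^n\,\rho\,u(1/p_n)\big)\\
&=\sum_np_n\big(M_t^n-\hat Y_t+S_t^n\,u(\kappa(1/p_n))\big)\\
&\le\sum_np_n\,\kappa(1/p_n)\,e_t^+(n).
\end{aligned}
$$

The first inequality is Lemma 5(i), and the second is Lemma 5(ii) for $F_n-\hat Y_t$. Now apply (2). ∎

### A.3 Final Bound

Let $y_t=\mathbb E[\hat Y_t]$. Under EI, $y_{t+1}-y_t=\mathbb E[\max_ne_t^+(n)]$. For $1\le t<T$, Lemmas 1 and 2 with $K=t+1$ give

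$$
g\Big(\frac{u(t+1)}{u(N)}\Big)\le y_t+(t+1)(y_{t+1}-y_t)=(t+1)y_{t+1}-t\,y_t.
$$

Also $y_1=\max_n\mu_n=g(u(1)/u(N))$. Summing and using the convexity of $g$,

$$
y_T\ge\frac1T\sum_{k=1}^Tg\Big(\frac{u(k)}{u(N)}\Big)\ge g(\rho_{N,T}).
$$

Subadditivity of the maximum gives $g(1)\le g(\rho)+(1-\rho)W$, and hence the bound on normreg.

Let $T\ge500$. Since $u$ is nondecreasing, $\bar u(T)\ge v(T)$, with $v$ as in Lemma 7. Lemma 7(iii) and $3.91<2\log8$ give the explicit bound on $\rho_{N,T}$. That bound exceeds $\beta_{N,T}$ because $8<3\log T$. ∎

## B Proof of Theorem 2

**(a)** Each newly evaluated point yields a standard normal independent of the past. Thus $\mathbb E[\hat Y]\le m_T$, while $\mathbb E[\hat F]=W=m_N$.

Let $1\le t<N$, let $Z^*$ be the maximum of $t+1$ independent standard normals, and let $h=\varphi/\Phi^c$. Then

$$
m_{t+1}-m_t=\int\Phi^t\Phi^c\,dx=\frac{\mathbb E[1/h(Z^*)]}{t+1}\ge\frac1{(t+1)\,\mathbb E[h(Z^*)]}.
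$$

Since $0<h'<1$, we have $h(x)\le h(0)+x_+$. Moreover,

$$\mathbb E[Z^*_+]\le m_N+\int_{-\infty}^0\Phi^2\,dx\le m_N+\varphi(0)/2,$$

and $h(0)+\varphi(0)/2<1$. So $\mathbb E[h(Z^*)]\le m_N+1$. Summing over $T\le t<N$ and using $\frac1{t+1}\ge\frac12\log\frac{t+1}t$ gives

$$
1-\frac{m_T}{m_N}\ge\frac{\log(N/T)}{2m_N(m_N+1)}.
$$

Finally, $m_N(m_N+1)\le a(a+1)\le4\log N$.

**(b)** Let $\delta_t$ be the normalized regret after $t$ rounds. Theorem 1, Lemma 7(i) and $t!\ge(t/e)^t$ give

$$
\delta_t\le\frac1t\sum_{k=1}^t\Big(1-\frac{u(k)^2}{u(N)^2}\Big)\le\frac{2\log(eN/t)}{u(N)^2}. \tag{3}
$$

Lemma 7(i) also gives $u(N)^2\ge\frac2\pi+\frac4\pi\log\frac N2\ge0.9\log N$. If $T\le N/2$, then $2\log(eN/T)\le5\log(N/T)$, and the claim follows.

For larger $T$ we use

$$
\mathbb E[\hat F-\hat Y_t\mid\mathcal H_t]\le(N-t)\max_ne_t^+(n).
$$

If $A_1,\dots,A_t$ are distinct, this holds because $\hat F-\hat Y_t\le\sum_n(F_n-\hat Y_t)_+$ and $t$ terms vanish. If EI has repeated a point, all expected improvements were zero at that time, so the left side is zero.

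Hence $\delta_{t+1}\le\frac{N-t-1}{N-t}\delta_t$. For $T>N/2$, start from $t=\lfloor N/2\rfloor\ge N/3$ and use (3):

$$
\delta_T\le\frac{N-T}{N-t}\,\delta_t\le2\Big(1-\frac TN\Big)\frac{2\log(3e)}{0.9\log N}\le\frac{10\log(N/T)}{\log N}.
$$

**(c)** The Gumbel limit for normal maxima, with convergence of means [Pickands, 1968], states that $q(n)(m_n-q(n))\to\gamma$, where $\gamma$ is Euler's constant. By (9), $u(n)-q(n)=h'(q(n))/u(n)=(1+o(1))/u(n)$. Therefore

$$
m_n=u(n)-\frac{1-\gamma+o(1)}{u(n)}.
$$

Let $k\to\infty$. All error terms below are uniform in $N\ge T\ge ck$. By Lemma 7(ii) and $u(N)\ge u(T)$,

$$
(\rho_{N,T}\,m_N)^2=\bar u(T)^2\Big(\frac{m_N}{u(N)}\Big)^2\ge u(T)^2-2-2(1-\gamma)-o(1).
$$

On the other hand, $m_k^2=u(k)^2-2(1-\gamma)+o(1)$. By Lemma 7(i), $u(T)^2-u(k)^2\ge(2-o(1))\log c$. So $(\rho_{N,T}m_N)^2-m_k^2\ge2\log c-2-o(1)$, which is eventually positive. ∎

## C Proof of Theorem 3

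Let $R_t=\hat Y_t-\check Y_t$ and $R=\hat F-\check F$. Put $b=u(N)$ for EI2 and $b=a'$ for UCB2. We show that, for $t\ge1$ and $K\in[1,N]$,

$$
\mathbb E[R_t]+2K\,\mathbb E[R_{t+1}-R_t]\ge\frac{u(K)}b\,\mathbb E[R]. \tag{4}
$$

With $K=(t+1)/2$, the left side is $(t+1)\mathbb E[R_{t+1}]-t\,\mathbb E[R_t]$. Since $R_1=0$, summation then gives $\mathbb E[R_T]\ge\tilde u(T)\,\mathbb E[R]/b$.

**EI2.** Let $\rho=u(K)/u(N)$ and $\operatorname{ran}(x)=\max_nx_n-\min_nx_n$. The conditional expected increase of $R_t$ is $e_t^+(A_{t+1})+e_t^-(A_{t+1})$. This is at least $\max_ne_t^+(n)$ and at least $\max_ne_t^-(n)$. Applying Lemmas 1 and 2 to $F$ and $-F$ and adding, we find that the left side of (4) is at least $\mathbb E[\operatorname{ran}(\mu+\rho(F-\mu))]$.

The function $\lambda\mapsto\mathbb E[\operatorname{ran}(\lambda\mu+\rho(F-\mu))]$ is convex and even. Its value at $1$ is thus at least its value at $\rho$, which is $\rho\,\mathbb E[R]$.

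**UCB2.** Let $c=(\hat Y_t+\check Y_t)/2$. UCB2 maximizes $|M_t^n-c|+aS_t^n$; call the maximum $U$. Then $S_t^n\le U/a$. With $\operatorname{ei}(x)=\mathbb E[(Z-x)_+]$, we have for both signs

$$
\mathbb E\big[(\pm(F_n-c)-U)_+\mid\mathcal H_t\big]\le S_t^n\operatorname{ei}(a)\le\frac Ua\operatorname{ei}(a).
$$

Summing over $n$ and using Lemma 5(iii) gives $\mathbb E[R\mid\mathcal H_t]\le2Ua'/a$.

For $n=A_{t+1}$, apply Lemma 5(ii) to $F_n-\hat Y_t$ if $M_t^n\ge c$, and to $\check Y_t-F_n$ otherwise. Since $u(K)\le a$,

$$
\frac{R_t}2+K\,\mathbb E[R_{t+1}-R_t\mid\mathcal H_t]\ge|M_t^n-c|+u(K)S_t^n\ge\frac{u(K)}aU.
$$

These two bounds give (4).

**Explicit form.** Let $T\ge500$. By Lemma 7(iii),

$$\tilde u(T)^2\ge v(T/2)^2\ge2\log T-\log\log T-5.30,$$

and $u(N)^2\le2\log N-\log\log N$. For UCB2, the bounds $\tilde u(T)\le a$ and $a\ge3.5$ give

$$
\tilde u(T)^2(a/a')^2\ge\tilde u(T)^2-0.8/a\ge\tilde u(T)^2-0.23.
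$$

The claims follow from $5.53<2\log16$ and $16<3\log T$. ∎

## D Proof of Theorem 4

Let $G,G'$ be jointly Gaussian standard vectors in $\mathbb R^d$ with $\mathbb E[G_iG'_j]=\rho\,\mathbf 1\{i=j\}$, where $\rho\in[0,1]$. Let $Z,Z'$ be such a pair in dimension one. We use two published results.

- **Borell [1985]; see also Mossel and Neeman [2015].** If $A,C$ are Borel sets with $\mathbb P(G\in A)=\Phi^c(\alpha)$ and $\mathbb P(G\in C)=\Phi^c(\alpha')$, then $\mathbb P(G\in A,\,G'\in C)\le\mathbb P(Z>\alpha,\,Z'>\alpha')$.
- **Ehrhard [1983].** Let $\Psi(A)=\Phi^{-1}(\mathbb P(G\in A))$. For convex sets $A,C$ of positive measure and $0<\lambda<1$, we have $\Psi(\lambda A+(1-\lambda)C)\ge\lambda\Psi(A)+(1-\lambda)\Psi(C)$.

**Lemma 3.** *Let $f:\mathbb R^d\to\mathbb R$ be concave and Lipschitz, and let $p=\mathbb P(G'\in C)>0$. Define $k\ge1$ by $u(k)=\rho\,u(1/p)$. Then*

$$
\mathbb E[f(G)\mid G'\in C]\le k\,\mathbb E[f(G)_+].
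$$

*Proof.* If $\rho=0$ or $p=1$, then $k=1$ and the left side is $\mathbb E[f(G)]$. If $\rho=1$, then $k=1/p$. The claim is immediate in these cases, so assume $0<\rho,p<1$. Then $1<k<1/p$.

Define the nondecreasing function

$$f^*(z):=\sup\{s:\mathbb P(f(G)\ge s)\ge\Phi^c(z)\}.$$

Then $f^*(Z)$ has the law of $f(G)$. The convex set $A_z=\{f\ge f^*(z)\}$ has $\Psi(A_z)\ge-z$. On $\lambda A_z+(1-\lambda)A_{z'}$ we have $f\ge\lambda f^*(z)+(1-\lambda)f^*(z')$. Ehrhard's inequality therefore shows that $f^*$ is concave.

Borell's inequality, applied to every set $\{f>s\}$, gives

$$
\mathbb E[f(G)\mid G'\in C]\le\mathbb E[f^*(Z)\mid Z'>q(1/p)]=\mathbb E[f^*(Z)w_1(Z)],
$$

where

$$
w_1(z)=\frac1p\,\Phi\Big(\frac{\rho z-q(1/p)}{\sqrt{1-\rho^2}}\Big).
$$

We compare $w_1$ with $w_2(z)=k\,\mathbf 1\{z>q(k)\}$, using the crossing argument of Karlin and Novikoff [1963]. Both $w_1(Z)$ and $w_2(Z)$ have mean 1, and

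$$\mathbb E[Zw_1(Z)]=\rho\,u(1/p)=u(k)=\mathbb E[Zw_2(Z)].$$

The function $w_1$ is positive and increases to $1/p>k$. Hence there is a finite $z_2>z_1:=q(k)$ such that $w_1-w_2$ is negative on $(z_1,z_2)$ and nonnegative elsewhere.

Let $\ell$ be the affine function that agrees with $f^*$ at $z_1$ and $z_2$. Concavity gives $(f^*-\ell)(w_1-w_2)\le0$ everywhere, while $\ell(Z)(w_1-w_2)(Z)$ has mean zero. Thus

$$
\mathbb E[f^*(Z)w_1(Z)]\le\mathbb E[f^*(Z)w_2(Z)]\le k\,\mathbb E[f^*(Z)_+]=k\,\mathbb E[f(G)_+].\qquad∎
$$

*Proof of Theorem 4.* The actions $A_1,\dots,A_{t+1}$ are $\mathcal H_t$-measurable, and the $E_s$ with $s\notin O_t$ are independent of $(F,\mathcal H_t)$. By induction, $F$ and the observations indexed by $O_{t+1}\setminus O_t$ are jointly Gaussian given $\mathcal H_t$. So Lemma 1 remains valid.

Condition on $\mathcal H_t$ and represent $F$ as $M_t+QG$ for a matrix $Q$. Then $B_t$ is a maximum of affine functions of $G$, so $f_n(G):=F_n-B_t$ is concave and Lipschitz.

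Take $K$, $\rho$ and $\kappa$ as in Lemma 2. Let $I$ maximize $(M_t+\rho QG')_n$, and let $p_n=\mathbb P(I=n)$. Since $\mathbb E[F\mid G']=M_t+\rho QG'$, we have $g_t(\rho)=\mathbb E[F_I]$. Lemma 3 and (2) give

$$
g_t(\rho)=\mathbb E[B_t]+\sum_{n:\,p_n>0}p_n\,\mathbb E[f_n(G)\mid I=n]\le\mathbb E[B_t]+K\max_n\mathbb E[(F_n-B_t)_+],
$$

with all expectations conditional on $\mathcal H_t$. This replaces Lemma 2, and the summation in Section A.3 applies with $y_t=\mathbb E[B_t]$. ∎

## E Proof of Theorem 5

### E.1 A Geometric Lemma

The following determinant comparison is in the spirit of DeVore et al. [2013].

**Lemma 4.** *Let $z_1,\dots,z_k$ be vectors of norm at most $\Delta$, and suppose $d_j\le\operatorname{dist}(z_j,\operatorname{span}\{z_i:i<j\})$. For every subspace $V$ of dimension at most $t$ and every $\eta>0$,*

$$
\sum_{j=1}^k\big(d_j-\operatorname{dist}(z_j,V)\big)\le k\eta+\frac{t\Delta^2}\eta\Big(1+\log\Big(1+\frac{k\Delta^2}{\eta^2}\Big)\Big).
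$$

*Proof.* For $r\ge0$, let $n_r$ count the indices with $\operatorname{dist}(z_j,V)\le r\le d_j-\eta$. Suppose $n_r\ge1$, so that $r+\eta\le\Delta$. Put $\lambda=(r+\eta)^2$, and let $\Gamma$ be the Gram matrix of these $n_r$ vectors. Gram–Schmidt gives $\det\Gamma\ge\lambda^{n_r}$.

Write $\Gamma=\Gamma_1+\Gamma_2$, the Gram matrices of the projections onto $V$ and $V^\perp$. Then $\operatorname{rank}\Gamma_1\le t$, $\operatorname{tr}\Gamma_1\le k\Delta^2$ and $\operatorname{tr}\Gamma_2\le n_rr^2$. With $P=\lambda I+\Gamma_1$,

$$
-t\log\Big(1+\frac{k\Delta^2}{\eta^2}\Big)\le\log\det(P^{-1}\Gamma)\le\operatorname{tr}(P^{-1}\Gamma)-n_r\le t-n_r\Big(1-\frac{r^2}\lambda\Big).
$$

Since $1-r^2/\lambda\ge\eta/\Delta$, we obtain $n_r\le\frac{t\Delta}\eta\big(1+\log(1+k\Delta^2/\eta^2)\big)$. The claim follows from

$$\sum_j\big(d_j-\eta-\operatorname{dist}(z_j,V)\big)_+=\int_0^\Delta n_r\,dr.\qquad∎$$

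### E.2 Lower Bounds on the UCB Index

Scale so that $\mathbb E[\hat F]=1$. Since $\mathbb E[\hat Y]\ge\mathbb E[Y_1]=0$, we may assume $\log T\ge\epsilon^2\log N=\epsilon^2a^2/2$. Asymptotic notation refers to $a\to\infty$ with $\epsilon$ fixed, uniformly over such instances.

Represent $F_n=\langle x_n,G\rangle$ with $G$ standard Gaussian, and let $V_t=\operatorname{span}\{x_{A_1},\dots,x_{A_t}\}$. Then $S_t^n=\operatorname{dist}(x_n,V_t)$. As $\mathbb E[\max\{F_n,F_{n'}\}]=\|x_n-x_{n'}\|/\sqrt{2\pi}$, all pairwise distances are at most $\Delta:=\sqrt{2\pi}$. In particular, $S_t^n\le\Delta$ for $t\ge1$. Define

$$
U_t=\max_n(M_t^n+aS_t^n),\qquad s_t=\mathbb E\big[S_t^{A_{t+1}}\big],\qquad\psi(\ell)=\frac a\ell\sum_{t=1}^{\ell-1}s_t\in[0,a\Delta].
$$

From $\hat F\le U_t+\sum_n(F_n-U_t)_+$ and Lemma 5(iii),

$$
\mathbb E[U_t]\ge1-N\Delta\operatorname{ei}(a)\ge1-a^{-2}\qquad(t\ge1). \tag{5}
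$$

Let $L=\lceil a^6\rceil$. We claim that

$$
\mathbb E[U_t]\ge\psi(L\ell)-O(1/a)\qquad(1\le t<\ell,\ \ L\ell\le T). \tag{6}
$$

Run UCB on an independent copy of $F$, with actions $A'_\tau$ and spans $V'_\tau$. The first action is deterministic, so $A'_1=A_1$. For $1\le\tau<L\ell$, put $z_\tau=x_{A'_{\tau+1}}-x_{A_1}$ and $d_\tau=\operatorname{dist}(z_\tau,V'_\tau)$. Then $\mathbb E[d_\tau]=s_\tau$, and the earlier $z_i$ lie in $V'_\tau$.

By independence, $\mathbb E[M_t^{A'_{\tau+1}}]=0$. Hence $\mathbb E[U_t]\ge a\,\mathbb E[\operatorname{dist}(z_\tau,V_t)]\ge0$ for each $\tau$. Sum over $\tau$, divide by $L\ell$, and apply Lemma 4 with $\eta=a^{-2}$. Since $L\ell\le N=e^{a^2/2}$, the logarithm in the lemma is $O(a^2)$. The resulting error is at most $a\eta+O(a^5/L)=O(1/a)$, which proves (6).

### E.3 Final Bound

Let $J=\lceil a^{3/2}\rceil$ and $\ell_j=\lfloor T/L^J\rfloor L^j$ for $0\le j\le J$. As $J\log L=o(a^2)$, we have $\log\ell_0=(1-o(1))\log T$. Since $\psi$ takes values in $[0,a\Delta]$, some $\ell=\ell_j$ with $j<J$ satisfies $\psi(\ell)\le\psi(L\ell)+a\Delta/J$. With $\theta=\max\{1,\psi(L\ell)\}$, this choice and (5)–(6) give

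$$
\psi(\ell)\le\theta+o(1),\qquad\mathbb E[U_t]\ge\theta-o(1)\quad(1\le t<\ell). \tag{7}
$$

Let $y_t=\mathbb E[\hat Y_t]$. The selected point has posterior mean $U_t-aS_t^{A_{t+1}}$. Lemma 5(ii) with $k=t+1$ therefore gives

$$
(t+1)y_{t+1}-t\,y_t\ge\mathbb E[U_t]-\big(a-u(t+1)\big)s_t.
$$

Sum over $1\le t<\ell$, using $y_1=0$ and $s_t\le\Delta$:

$$
y_\ell\ge\frac1\ell\sum_{t=1}^{\ell-1}\mathbb E[U_t]-\Big(1-\frac{u(\ell)}a\Big)\psi(\ell)-\Delta\big(u(\ell)-\bar u(\ell)\big).
$$

The last term is $o(1)$ by Lemma 7(ii). Also $\theta/\ell=o(1)$ and $u(\ell)\le a$. By (7) and Lemma 7(iii),

$$
y_T\ge y_\ell\ge\theta\,\frac{u(\ell)}a-o(1)\ge\sqrt{\frac{\log T}{\log N}}-o(1).\qquad∎
$$

## F Proof of Theorem 6

**The instance.** Let $d=\lceil5\log T\rceil$ and $\eta=1/T$. Take independent standard normals $G_i$, $H$, $H_\omega$ and $Z_{\omega,j}$, for $i\in[d]$, $\omega\in\{-1,1\}^d$ and $j\in[T]$. Put $\Lambda_\omega=\langle\omega,G\rangle/\sqrt d$. The function values are:

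- the *probes* $2G_i$;
- the *switches* $\eta\Lambda_\omega+H+H_\omega$;
- the *decoys* $-\Lambda_\omega+\eta(H-H_\omega)+\frac54Z_{\omega,j}$, with one family for each $\omega$;
- further independent standard normals, the *fillers*, which bring the total to $N$.

Only the number of fillers depends on $N$.

**The limiting policy.** Consider the rule that maximizes the posterior variance and breaks ties by the posterior mean. It first evaluates all the probes, since they have variance 4 and every other point has variance below 3.

The switches then have variance 2, the decoys $\frac{25}{16}+2\eta^2$, and the fillers 1. So the rule evaluates the switch with the largest mean, which is $\omega=\operatorname{sign}(G)$. This reveals $H+H_\omega$.

From then on, $H\pm H_{\omega'}$ has variance at most $\frac32$ for every $\omega'\ne\omega$. In contrast, $H-H_\omega$ is independent of $H+H_\omega$. After $j\le T$ decoys of family $\omega$ have been evaluated, its variance is $(\frac12+\frac{16}{25}j\eta^2)^{-1}>\frac32$. Thus the unevaluated decoys of family $\omega$ have variance above $\frac{25}{16}+\frac32\eta^2$, and no other point does. All remaining evaluations go to this family.

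On this trajectory, with $\omega=\operatorname{sign}(G)$,

$$
\hat Y\le2\max_i|G_i|+\eta\Lambda_\omega+|H+H_\omega|+\eta|H-H_\omega|+\Big(\tfrac54\max_jZ_{\omega,j}-\Lambda_\omega\Big)_+. \tag{8}
$$

Here $\Lambda_\omega=\|G\|_1/\sqrt d$. The variable in the last bracket has mean at most $\frac54\sqrt{2\log T}-\sqrt{2d/\pi}\le0$. Its variance is at most $\frac{25}{16}+1$, by the Gaussian Poincaré inequality. So its positive part has mean at most $1.61$. The right side of (8) is therefore a nonnegative variable with mean at most $2\sqrt{2\log(2d)}+4$.

**Passing to UCB.** The limiting rule has finitely many possible action sequences. Along them, the gaps between the largest standard deviation and the next distinct one are at least a positive constant independent of $N$. All posterior means along them are bounded in absolute value by one finite random variable that does not depend on $N$. Since $a\to\infty$, UCB follows such a trajectory with probability tending to 1.

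Moreover, $\mathbb E[\hat Y^2]$ is at most $T$ plus the sum of the variances of the non-fillers, because each newly evaluated filler is a fresh standard normal. By Cauchy–Schwarz, the exceptional event contributes $o(1)$. Hence

$$
\limsup_{N\to\infty}\mathbb E[\hat Y]\le2\sqrt{2\log(2d)}+4.
$$

The fillers give $\mathbb E[\hat F]\ge(1-o(1))\sqrt{2\log N}$. For $T\ge500$ we have $\log\log T\ge1.82$ and $\log(2d)\le2.4\log\log T$. Thus $2\sqrt{\log(2d)}+2\sqrt2<6\sqrt{\log\log T}$, which proves the inequality. For large $T$, the resulting ratio is below $\beta_{N,T}$. ∎

## G Some Properties of the Gaussian Tail Mean

Let $h=\varphi/\Phi^c$ and $\operatorname{ei}(x)=\mathbb E[(Z-x)_+]$. Sampford [1953] proved that $0<h'<1$ and $h''>0$ on $\mathbb R$. Direct calculation gives

$$
h'=h\,(h-x),\qquad\operatorname{ei}=\Phi^c\,(h-x),\qquad\operatorname{ei}'=-\Phi^c,\qquad u(k)=h(q(k)). \tag{9}
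$$

Consequently, $h(x)-x$ is positive and decreasing, $h'$ increases to 1, and $h'(0)=u(2)^2=2/\pi$. The map $u$ is a continuous increasing bijection from $[1,\infty)$ to $[0,\infty)$. For $k\ge1$,

$$
u(k)=\inf_x\{x+k\operatorname{ei}(x)\}. \tag{10}
$$

For $k>1$, the convex function in braces is minimized at $q(k)$, which also shows that $u'(k)=\operatorname{ei}(q(k))$. For $k=1$ it equals $\operatorname{ei}(-x)$, whose infimum is 0.

**Lemma 5.** *Let $V\sim\mathcal N(m,s^2)$ with $s\ge0$.*

*(i) For any event $C$ of probability $p>0$, $\mathbb E[V\mid C]\le m+s\,u(1/p)$.*

*(ii) For any $k\ge1$, $m+s\,u(k)\le k\,\mathbb E[V_+]$.*

*(iii) $N\operatorname{ei}(a)\le1/(\sqrt{2\pi}\,a^2)$.*

*Proof.* Parts (i) and (ii) are clear for $s=0$, so let $V=m+sZ$ with $s>0$. For (i), take expectations in $Z\mathbf 1_C\le x\mathbf 1_C+(Z-x)_+$ and use (10). For (ii), put $x=-m/s$ in (10). For (iii), note that $\operatorname{ei}(a)=\varphi(a)h'(a)/h(a)^2\le\varphi(a)/a^2$. ∎

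**Lemma 6.** *For $\rho\in[0,1]$, the map $\kappa:[1,\infty)\to[1,\infty)$ defined by $u(\kappa(x))=\rho\,u(x)$ is nondecreasing and concave.*

*Proof.* Monotonicity is clear, and $\kappa$ is constant if $\rho=0$. Let $\rho>0$, and let $\nu$ be the inverse of $u$ on $[1,\infty)$. For $y=h(z)>0$ we have $\nu'(y)=1/\operatorname{ei}(z)$. By (9),

$$
\zeta(y):=y\,(\log\nu')'(y)=\frac{h(z)\,\Phi^c(z)}{\operatorname{ei}(z)\,h'(z)}=\frac1{(h(z)-z)^2},
$$

which increases with $y$. Now $\kappa'(x)=\rho\,\nu'(\rho y)/\nu'(y)$ at $y=u(x)$. The logarithmic derivative of this expression in $y$ is $(\zeta(\rho y)-\zeta(y))/y\le0$. So $\kappa'$ is nonincreasing. ∎

**Lemma 7.** *Let $v(k)=\frac1k\int_0^ku(x)\,dx$.*

*(i) For $1\le j\le k$, we have $u(k)^2-u(j)^2\le2\log(k/j)$. In particular, $u(k)^2\le2\log k$. If $j\ge2$, then also*

$$u(k)^2-u(j)^2\ge2h'(q(j))\log(k/j)\ge\tfrac4\pi\log(k/j).$$

*(ii) For $k>1$, $v(k)\ge u(k)-u(k)^{-1}-4u(k)^{-3}$.*

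*(iii) For $k\ge250$,*

$$2\log k-\log\log k-3.91\le v(k)^2\le u(k)^2\le2\log k-\log\log k.$$

*Proof.* (i) By (9), the derivative of $u^2$ with respect to $\log k$ is $2k\,u(k)\operatorname{ei}(q(k))=2h'(q(k))$. Integrate.

(ii) By (i), $u(x)^2\ge(u(k)^2-2\log(k/x))_+$ for $0<x\le k$. If $x$ is uniform on $(0,k)$, then $\xi=\log(k/x)$ is standard exponential. Apply the inequality $\sqrt{(1-s)_+}\ge1-s/2-s^2/2$, valid for $s\ge0$, with $s=2\xi/u(k)^2$. Taking expectations gives the claim.

(iii) The function $\chi(x):=h(x)^2-x^2=2h'(x)-(h(x)-x)^2$ is increasing and below 2. Since $h(2)>2.373$ and $q(k)\ge2$, we have $1.63<\chi(q(k))<2$. From $u(k)=k\varphi(q(k))$,

$$
u(k)^2=2\log k-\log\big(2\pi u(k)^2\big)+\chi(q(k)). \tag{11}
$$

Inserting $u(k)^2\le2\log k$ on the right gives

$$u(k)^2\ge2\log k-\log\log k-0.91\ge1.5\log k\ge8.$$

Inserting $u(k)^2\ge1.5\log k$ in (11) gives the upper bound, because $3\pi>e^2$. Finally, (ii) gives $v(k)^2\ge u(k)^2-2-8/u(k)^2\ge u(k)^2-3$. ∎
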